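\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}{\sc Condition}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Sc}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}

\title{Pooling generalized dependence measures over many conditioning subsets: a square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

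\begin{document}
\maketitle

\begin{abstract}
We consider $n$ observations, spread in comparable numbers over $m$ disjoint conditioning subsets that share an unknown copula and have unrelated continuous margins. We study the generalized dependence measures of Derumigny and Fermanian whose weight is a difference of Lipschitz convex functions and which satisfy a kink condition. Gini's gamma and Spearman's footrule are examples. Their minimax root mean squared error over all copulas lies between constant multiples of $n^{-1/2}+m/(n\log(em))$ and $n^{-1/2}+m\log(en)/n$. Up to logarithms, the root-$n$ rate therefore extends to $\sqrt n$ subsets and no further. For Gini's gamma and the footrule, we also prove that any sum of statistics computed separately on the subsets has worst-case error at least of order $\{m/(n\log(em))\}^{1/2}$. Such sums lose the root-$n$ rate as soon as $m\to\infty$.
\end{abstract}

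\medskip
{\bf Keywords:} conditional copula, minimax lower bound, Gini's gamma, incidental parameters.

\medskip
{\bf MSC 2020:} Primary: 62G05, 62C20; Secondary: 62H20, 62G30.

\section{Introduction}

Conditional copulas, which go back to Patton~\cite{patton}, describe the dependence that remains in a random vector $\X\in\Rb^p$ once the effect of covariates $\Z\in\Rb^q$ on its margins has been removed. Derumigny and Fermanian~\cite{DF} study the copula $C(\cdot|A)$ of $\X$ given an event $(\Z\in A)$ of positive probability. They summarize it by generalized dependence measures
\begin{equation}
\rho(C):=\int \psi(\bu)\,C_K(\bu_K)\,C_{K'}(d\bu_{K'})\,d\bu_{I\setminus K'} .
\label{def_rho}
\end{equation}
Here $K$ and $K'$ are subsets of $I:=\{1,\ldots,p\}$, $C_K$ is the corresponding margin of $C$, with $C_\emptyset=1$, and $\psi$ is a weight function. For a fixed number of subsets $A_1,\ldots,A_m$, they prove that the plug-in estimators are jointly asymptotically normal at rate $\sqrt n$, under the differentiability condition of Segers~\cite{segers} and some regularity of $\psi$. They deduce tests of
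$$\Hc_0:\quad C(\cdot|A_1)=\cdots=C(\cdot|A_m).$$
This hypothesis is also studied in~\cite{DF17,DFM}. The journal version of~\cite{DF} allows more general families of events of positive probability.

\medskip
The subsets are meant to avoid the curse of dimension. Yet cutting each covariate in two already produces $2^q$ of them, and a subset that holds $n/m$ observations gives a precision of order $\sqrt{m/n}$ only. Under $\Hc_0$, all subsets carry information about the same number $\rho(C)$, so one may hope to restore the root-$n$ rate by pooling. We ask how many subsets can be pooled in this way.

\medskip
When the conditional copula is constant and the margins depend smoothly on the covariates, root-$n$ estimators are known~\cite{GOV,PS,NOH}. These results estimate the margins by smoothing across covariate values, which is impossible if the margins on different subsets are unrelated. Our problem is instead one of incidental parameters~\cite{NS}. In smooth parametric models with $m$ strata of size $k$, the profile likelihood estimator has a bias of order $1/k$, which suitable corrections reduce to order $1/k^2$~\cite{sartori,HN}. For Gini's gamma and Spearman's footrule, the single-sample theory is reviewed in~\cite{GNB}. We know of no published minimax analysis of these two measures with a growing number of unknown margins.

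\medskip
We prove three results, all for disjoint subsets with comparable sample sizes. The first is a lower bound on the risk of every estimator, valid for every bounded weight $\psi$ (Section~\ref{sec_lower}). For measures with a kink, such as Gini's gamma, it shows that an error of order $1/k=m/n$ cannot be reduced by more than a logarithm.

The second is that this bound is sharp up to logarithms (Section~\ref{sec_upper}). If $\psi$ is a difference of Lipschitz convex functions, we construct an estimator with error $O(n^{-1/2}+m\log(en)/n)$ under $\Hc_0$, without any assumption on the copula.

The third is that the subsets must interact (Section~\ref{sec_sums}). For Gini's gamma and the footrule, averaging the estimators of~\cite{DF} gives an error $O(\sqrt{m/n})$. No bias correction carried out within the subsets can improve this worst-case order by more than $\sqrt{\log(em)}$. With $m=\sqrt n$, all such methods thus have error at least $n^{-1/4+o(1)}$, whereas the minimax error is $n^{-1/2+o(1)}$. Section~\ref{sec_examples} applies these results to the usual measures.

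\medskip
Our lower bounds adapt known devices. Hiding a fast oscillation behind Gaussian noise is classical in deconvolution~\cite{CH}, and a comparison of even and odd lattice points under a bell-shaped envelope is used in~\cite{RVV} for trace reconstruction. Section~\ref{sec_sums} embeds the estimation of an absolute value in our model, and then follows the polynomial approximation method of~\cite{LNS,CL}.

\section{Minimax rates with many conditioning subsets}

\subsection{Framework and main result}

Let $p\geq2$ and let $A_1,\ldots,A_m$ be disjoint. We work conditionally on the subset to which each observation belongs. The data are then $m$ independent i.i.d.\ samples in $\Rb^p$, of sizes $n_1,\ldots,n_m$. Set $n:=\sum_j n_j$ and $k:=n/m$. Throughout the paper, we assume
\begin{equation}
k/2\leq n_j\leq 2k,\qquad j\in\{1,\ldots,m\}.
\label{balance}
\end{equation}
In particular, $k\geq 1$. For an i.i.d.\ sample and a partition into equally likely subsets, (\ref{balance}) holds with probability tending to one if $m\log n=o(n)$.

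Under $\Hc_0$, the $j$-th sample has cdf $C\big(F_{j,1}(x_1),\ldots,F_{j,p}(x_p)\big)$. The minimax risk is
$$\Rc_{n,m}(\rho):=\inf_T\ \sup_{C,\,(F_{j,a})}\ \big\{\Eb\,(T-\rho(C))^2\big\}^{1/2}.$$
The infimum is over all estimators, and the supremum is over all copulas and all continuous margins. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$, $K$, $K'$ and $\psi$.

\begin{cond}
\label{cond_dc}
The weight $\psi$ is the difference of two Lipschitz convex functions on $[0,1]^p$.
\end{cond}

Set $\psi_K(\bu):=\psi(\bu)\prod_{a\in K}u_a$. The derivative of $\rho$ at the independence copula is represented by
$$\dot\rho(\bu):=\int\psi_K(\bu_{K'},\bw_{I\setminus K'})\,d\bw_{I\setminus K'}+\int\psi(\bw)\,\one(\bu_K\leq\bw_K)\,d\bw .$$
Since~(\ref{def_rho}) is a quadratic form in the measure $dC$, two copulas $C_\pm$ with densities $1\pm h$ satisfy the exact identity
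\begin{equation}
\rho(C_+)-\rho(C_-)=2\int\dot\rho(\bu)\,h(\bu)\,d\bu.
\label{polarization}
\end{equation}
When $K=\emptyset$ and $K'=I$, we have $\rho(C)=\int\psi\,dC$, and $\dot\rho$ is $\psi$ plus a constant. Write $\bu=(u_1,\bv)$ with $\bv\in[0,1]^{p-1}$.

\begin{cond}[kink]
\label{cond_kink}
Possibly after relabeling the coordinates, there is a set of pairs $(\bv,\bv')$ of positive Lebesgue measure for which $u_1\mapsto\dot\rho(u_1,\bv)-\dot\rho(u_1,\bv')$ fails to be differentiable at some point of $(0,1)$.
\end{cond}

\begin{thm}
\label{thm_main}
Under~(\ref{balance}) and Conditions~\ref{cond_dc} and~\ref{cond_kink},
$$\frac1{\sqrt n}+\frac{m}{n\log(em)}\ \lesssim\ \Rc_{n,m}(\rho)\ \lesssim\ \frac1{\sqrt n}+\frac{m\log(en)}{n}.$$
Hence $\sqrt n\,\Rc_{n,m}(\rho)$ stays bounded if $m=O(\sqrt n/\log n)$, and tends to infinity if $m/(\sqrt n\log n)\to\infty$.
\end{thm}

The lower bound is deduced from Theorem~\ref{thm_lower} in Section~\ref{proof_main}. The upper bound is Theorem~\ref{thm_upper}.

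\subsection{A lower bound for every weight function}
\label{sec_lower}

Let $\Phi$ and $\varphi$ be the standard Gaussian cdf and density. For $\omega>0$, the function $e_\omega(x):=e^{i\omega x}-e^{-\omega^2/2}$ has mean zero under $\varphi$. Define
$$\lambda_\omega(\bv):=\int_\Rb\dot\rho\big(\Phi(x),\bv\big)\,e_\omega(x)\,\varphi(x)\,dx,\qquad
\Lambda(\omega):=\iint|\lambda_\omega(\bv)-\lambda_\omega(\bv')|\,d\bv\,d\bv' .$$

\begin{thm}
\label{thm_lower}
Under~(\ref{balance}), for every bounded measurable $\psi$ and all $K,K'\subset I$,
$$\Rc_{n,m}(\rho)\geq\frac18\,\sup\Big\{\Lambda(\omega):\ \omega\geq7\sqrt{k\log(em)}\Big\}.$$
\end{thm}

The proof is in Section~\ref{proof_lower}. It uses very little of the freedom in the margins: the first margin is Gaussian, with variance one and an unknown mean on each subset, and the others are uniform.

\subsection{An estimator that links the subsets}
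\label{sec_upper}

The measure $\rho$ is linear in $\psi$. Under Condition~\ref{cond_dc}, we may therefore treat the two convex parts separately and rescale them. So let $\psi$ be convex and $1$-Lipschitz in each variable. With $\psi^*(\bs):=\sup_{\bw\in[0,1]^p}\{\bs\cdot\bw-\psi(\bw)\}$, we have
\begin{equation}
\psi(\bw)=\max_{\bs\in[-1,1]^p}\{\bs\cdot\bw-\psi^*(\bs)\},\qquad \bw\in(0,1)^p.
\label{fenchel}
\end{equation}
The maximum is attained at $\nabla\psi(\bw)$, by which we mean the subgradient of least norm.

A plug-in estimator applies~(\ref{fenchel}) to normalized ranks. In doing so, it lets the slopes $\bs$ adapt to the rank errors of each subset, which creates a bias. The true slopes, in contrast, have the same law on all subsets. We shall penalize any choice of slopes that is incompatible with this fact.

\medskip
Set $L:=\log(en)$ and $\eps:=n^{-1/2}+L/k$. If $k<4(p+2)L$, then $\eps\gtrsim1$ and we simply take $\tilde\rho:=0$. Otherwise, let $\ell=2^J$ be the largest power of two with $(p+2)\ell\leq k/2$, and set $N:=m\ell$. Then $\ell\asymp k$, $\ell\geq\max(2,L)$, $N\asymp n$ and $N\leq n$.

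\medskip
We first reduce~(\ref{def_rho}) to an expectation. From $p+2$ observations $\X^{(0)},\ldots,\X^{(p+1)}$ of the $j$-th sample, form
$$Y_a:=\begin{cases}X_a^{(0)},&a\in K',\\ X_a^{(a)},&a\notin K',\end{cases}\qquad \xi:=\one\big(\X_K^{(p+1)}\leq\Y_K\big),\qquad W_a:=F_{j,a}(Y_a).$$
The unobserved vector $\W$ has uniform margins. Under $\Hc_0$, the law of $(\W,\xi)$ does not depend on $j$, and $\Eb[\xi\psi(\W)]=\rho(C)$. Disjoint groups of observations give independent copies $(\W_{ji},\xi_{ji})$, for $j\leq m$ and $i\leq\ell-1$. We observe $\xi_{ji}$ and the rank $R_{jia}$ of $W_{jia}$ within its own subset, since it is a.s.\ the rank of $Y_{jia}$. Let $\mathbf R_{ji}:=(R_{ji1},\ldots,R_{jip})$.

\medskip
Next, we define the penalty. An \emph{array} is a real matrix $y=(y_{jr})$, with $1\leq j\leq m$ and $0\leq r\leq\ell-1$. Set $\langle y,z\rangle:=N^{-1}\sum_{j,r}y_{jr}z_{jr}$ and $\|y\|^2:=\langle y,y\rangle$. For $0\leq l\leq J$, let $P_l$ replace each row by its averages over $2^l$ consecutive blocks of equal length, and let $P_{-1}:=0$. The operators $Q_l:=P_l-P_{l-1}$ are mutually orthogonal projections that sum to the identity, and $Q_l$ has rank at most $m2^l$. Define
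$$\|y\|_*^2:=\ell\,\|y\|^2+\frac{\ell}{L}\sum_{l=0}^J2^l\,\|Q_ly\|^2 .$$
Let $\Gc$ be the set of $1$-Lipschitz functions on $\Rb$ that vanish on $(-\infty,0]$ and are constant on $[1,\infty)$. They act on arrays entry by entry. With $\iota_{jr}:=r/\ell$, set
$$\pen(S):=\inf_{g\in\Gc,\ y}\Big\{\|y\|_*^2+\|S-g(\iota+y)\|_*^2\Big\}.$$
Thus $\pen(S)$ is small when all rows of $S$ follow a single curve $g$, up to small horizontal and vertical perturbations.

\medskip
Finally, for a family of slopes $s=(\bs_{ji})$ in $[-1,1]^p$ and a coordinate $a$, let $S_a(s)$ be the array of partial sums in rank order,
$$S_a(s)_{jr}:=\frac1\ell\sum_{i=1}^{\ell-1}\xi_{ji}\,s_{jia}\,\one(R_{jia}\leq r).$$
Our estimator is
\begin{equation}
\tilde\rho:=\max_{s}\bigg\{\frac1N\sum_{j,i}\xi_{ji}\Big(\frac{\bs_{ji}\cdot\mathbf R_{ji}}{\ell}-\psi^*(\bs_{ji})\Big)-\eps\sum_{a=1}^p\pen\big(S_a(s)\big)\bigg\}.
\label{def_estimator}
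\end{equation}
The maximum exists because $\psi^*$ and $\sqrt{\pen}$ are Lipschitz. Without the penalty, $\tilde\rho$ would be the plug-in average $N^{-1}\sum_{j,i}\xi_{ji}\psi(\mathbf R_{ji}/\ell)$.

\begin{thm}
\label{thm_upper}
Under $\Hc_0$, (\ref{balance}) and Condition~\ref{cond_dc}, for all $K,K'\subset I$,
$$\big\{\Eb\,(\tilde\rho-\rho(C))^2\big\}^{1/2}\lesssim \frac1{\sqrt n}+\frac{m\log(en)}n,$$
uniformly over all copulas and all continuous margins.
\end{thm}

The proof is in Section~\ref{proof_upper}.

\section{Subset-by-subset estimators}
\label{sec_sums}

In this section $p=2$, and $\rho$ is Gini's gamma or Spearman's footrule:
$$\gamma(C):=2\int\big(|u+v-1|-|u-v|\big)\,dC(u,v),\qquad \phi(C):=1-3\int|u-v|\,dC(u,v).$$
Call an estimator \emph{additive} if it is a sum $\sum_jT_j$, where $T_j$ is a function of the $j$-th sample alone. This covers averages of the estimators of~\cite{DF}, with weights that may depend on the sample sizes. It also covers such averages after any jackknife or bootstrap correction within each subset.

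Both weight functions are Lipschitz. By the Dvoretzky--Kiefer--Wolfowitz inequality, the plug-in estimator on each subset has $L^2$ error $O(k^{-1/2})$, whatever the copula. The plain average therefore estimates $\bar\rho:=m^{-1}\sum_j\rho\big(C(\cdot|A_j)\big)$ with error $O(\sqrt{m/n})$, whether or not $\Hc_0$ holds.

\begin{thm}
\label{thm_sums}
Assume~(\ref{balance}), and let $\rho\in\{\gamma,\phi\}$. There is a universal constant $c>0$ such that the root mean squared error, in the worst case over copulas and continuous margins, is at least
$$c\,\sqrt{\frac{m}{n\log(em)}}$$
in each of the following situations:
\begin{itemize}
\item[(a)] $\Hc_0$ holds, and $\rho(C)$ is estimated by any additive estimator;
\item[(b)] the copulas $C(\cdot|A_j)$ may differ, and $\bar\rho$ is estimated by any estimator.
\end{itemize}
\end{thm}

The proof is in Section~\ref{proof_sums}. A polynomial gain over the plain average thus requires both a common copula and an estimator that is not additive. Theorem~\ref{thm_upper} shows that the two together suffice.

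\begin{rem}
\label{rem_smooth}
The lower bounds in Theorems~\ref{thm_main}, \ref{thm_lower} and~\ref{thm_sums} remain true if the copulas must satisfy the assumption of~\cite{DF,segers}, namely that each $\partial_aC$ exists and is continuous on $\{0<u_a<1\}$. See Section~\ref{proof_smooth}.
\end{rem}

\section{Application to the usual dependence measures}
\label{sec_examples}

Measures that share the root-$n$ rate for a fixed number of subsets behave quite differently when $m$ grows. We keep $\Hc_0$ and~(\ref{balance}).

\begin{itemize}
\item \emph{Polynomial weights.} These include Kendall's tau and Spearman's rho. The number $\Eb[\xi\prod_aW_a^{d_a}]$ is the probability that $\xi=1$ and that, for each $a$, $d_a$ further observations fall below $Y_a$ in coordinate $a$. Disjoint groups of $p+2+\deg\psi$ observations therefore give independent, bounded and unbiased estimators of $\rho(C)$. By this classical argument, an additive estimator has error $O(n^{-1/2})$ once $k\geq2(p+2+\deg\psi)$. Here $m$ may be proportional to $n$.

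\item \emph{Gini's gamma and Spearman's footrule.} Condition~\ref{cond_dc} is clear. Condition~\ref{cond_kink} holds because, for almost every $(v,v')$, $\psi(\cdot,v)$ has a kink at $v$ and $\psi(\cdot,v')$ has none there. Up to logarithms, the root-$n$ rate holds until $m=\sqrt n$. For additive estimators it holds only if $m$ is bounded.

\item \emph{Piecewise affine weights.} Let $\rho(C)=\int\psi\,dC$, with $\psi$ continuous and affine on each of finitely many polyhedra covering $[0,1]^p$. An example is the multivariate footrule~\cite{ubeda}, based on $\max_au_a-\min_au_a$. Then either $\rho$ is constant, or Theorem~\ref{thm_main} applies. Indeed, such weights satisfy Condition~\ref{cond_dc}. If Condition~\ref{cond_kink} fails, each $\psi(\cdot,\bv)-\psi(\cdot,\mathbf 0)$ is affine, by continuity. Its slope is continuous in $\bv$ and takes finitely many values, so it is zero. The same holds in every coordinate. Hence $\psi$ is a sum of univariate functions, and $\rho$ is constant.

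\item \emph{Blomqvist's beta.} Here $\rho(C)=\int\psi\,dC$ with $\psi=4\cdot\one_{[0,1/2]^2}-1$. Integration by parts gives $\Lambda(\omega)\sim2\varphi(0)/\omega$, so Theorem~\ref{thm_lower} yields $\Rc_{n,m}\gtrsim\{m/(n\log(em))\}^{1/2}$. No estimator keeps the root-$n$ rate when $m\to\infty$. In particular, the precision of $\tilde\rho$ cannot be explained by an equally precise estimator of the copula itself.
\end{itemize}

\section{Conclusion}

For measures that satisfy Conditions~\ref{cond_dc} and~\ref{cond_kink}, and for balanced subsets with a common copula, the root-$n$ rate of~\cite{DF} extends to $n^{1/2+o(1)}$ subsets and no further. For Gini's gamma and the footrule, reaching this limit requires the subsets to be processed jointly.

\medskip
Three questions remain open. The bounds of Theorem~\ref{thm_main} differ by a factor of up to $\log^2(en)$. The estimator~(\ref{def_estimator}) involves a nonconvex optimization, and we do not know whether its rate can be attained in polynomial time. We have also not derived its limiting law.

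\appendix
\section{Proofs}

We use Le Cam's inequality in the following form. If two laws $\Pb_\pm$ of the data are at total variation distance at most $1/2$, then, for every statistic $T$ and all real numbers $\theta_\pm$,
\begin{equation}
\max_\pm\|T-\theta_\pm\|_{L^2(\Pb_\pm)}\geq|\theta_+-\theta_-|/4 .
\label{lecam}
\end{equation}
Indeed, under one of the two laws, the error is at least $|\theta_+-\theta_-|/2$ with probability at least $1/4$.

\subsection{Proof of Theorem~\ref{thm_lower}}
\label{proof_lower}

Fix $\omega\geq7\sqrt{k\log(em)}$. With the convention $0/0=0$, set
$$\alpha(\bv):=\frac12\int\frac{\overline{\lambda_\omega(\bv)-\lambda_\omega(\bv')}}{|\lambda_\omega(\bv)-\lambda_\omega(\bv')|}\,d\bv',\qquad
h(u_1,\bv):=\operatorname{Re}\big\{\alpha(\bv)\,e_\omega(\Phi^{-1}(u_1))\big\}.$$
Then $|\alpha|\leq1/2$. By antisymmetry, $\int\alpha=0$ and $\int\alpha\lambda_\omega=\Lambda(\omega)/4$. Hence $|h|\leq1$, $\int h\,du_1=0$ and $\int h\,d\bv=0$, so $1\pm h$ are the densities of two copulas $C_\pm$. By~(\ref{polarization}),
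\begin{equation}
\rho(C_+)-\rho(C_-)=\Lambda(\omega)/2.
\label{gap}
\end{equation}

Let $\mathbb L_+:=(2\pi/\omega)\mathbb Z$ and $\mathbb L_-:=\mathbb L_++\pi/\omega$. Under $\Pb_\pm$, draw $t_1,\ldots,t_m$ independently from $\mathbb L_\pm$, with probabilities proportional to $e^{-kt^2/2}$. Given these values, the $j$-th sample has copula $C_\pm$, first margin $\mathcal N(t_j,1)$ and uniform other margins.

For $t\in\mathbb L_\pm$, we have $\pm e^{i\omega(x-t)}=e^{i\omega x}$. Given $t_j=t$, one observation therefore has density
$$f_t(x,\bv)\mp e^{-\omega^2/2}\varphi(x-t)\operatorname{Re}\alpha(\bv),\qquad
f_t(x,\bv):=\varphi(x-t)\big[1+\operatorname{Re}\{\alpha(\bv)e^{i\omega x}\}\big].$$
Integrating first in $\bv$ shows that $f_t$ is a probability density. Note that $k\log(em)\geq k+\log m\geq\log(en)$. Replacing the density of each observation by $f_t$ thus changes each of $\Pb_\pm$ by at most $ne^{-\omega^2/2}<0.01$ in total variation.

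After this replacement, the sign enters only through the lattice. Completing the square, the mixture density of the $j$-th sample is
$$M_j\cdot\frac{\sum_{t\in\mathbb L_\pm}\exp\{-(k+n_j)(t-\mu_j)^2/2\}}{\sum_{t\in\mathbb L_\pm}\exp\{-kt^2/2\}},$$
where $M_j$ and $\mu_j$ depend on the data but not on the sign. For $b>0$, Poisson's summation formula gives
$$\sum_{t\in\mathbb L_\pm}e^{-b(t-\mu)^2/2}=\frac{\omega}{\sqrt{2\pi b}}\Big[1+2\sum_{r\geq1}(\pm1)^re^{-r^2\omega^2/(2b)}\cos(r\omega\mu)\Big].$$
If $b\leq3k$, then $\omega^2/(2b)\geq8\log(em)$, and the bracket is within $3(em)^{-8}\leq\kappa:=1/(100m)$ of one. The ratio of the two mixture densities of the whole data set is therefore at least $\{(1-\kappa)/(1+\kappa)\}^{2m}\geq0.96$. So $\Pb_+$ and $\Pb_-$ are at total variation distance at most $0.06$. Equations~(\ref{lecam}) and~(\ref{gap}) give the result. \hfill$\Box$

\subsection{Proof of the lower bound in Theorem~\ref{thm_main}}
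\label{proof_main}

Under Condition~\ref{cond_dc}, the map $u_1\mapsto\dot\rho(u_1,\bv)$ is bounded and Lipschitz, with a derivative of bounded variation, uniformly in $\bv$. For the first term of $\dot\rho$, this is because these properties hold for Lipschitz convex functions and survive multiplication by $u_1$ and averaging. The second term has a Lipschitz derivative in $u_1$.

Consequently, the second distributional derivative of
$$x\mapsto\big\{\dot\rho(\Phi(x),\bv)-\dot\rho(\Phi(x),\bv')\big\}\varphi(x)$$
is a signed measure $\mu_{\bv,\bv'}$, whose total variation is bounded by a constant $M$. It has an atom for each pair in Condition~\ref{cond_kink}. With $\hat\mu(\omega):=\int e^{i\omega x}\mu(dx)$, we have, uniformly in $(\bv,\bv')$,
$$\lambda_\omega(\bv)-\lambda_\omega(\bv')=-\omega^{-2}\hat\mu_{\bv,\bv'}(\omega)+O(e^{-\omega^2/2}).$$
As $\Omega\to\infty$, the average $\Omega^{-1}\int_\Omega^{2\Omega}e^{i\omega(x-x')}d\omega$ tends boundedly to $\one(x=x')$. This gives Wiener's identity
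$$\lim_{\Omega\to\infty}\frac1\Omega\int_\Omega^{2\Omega}|\hat\mu_{\bv,\bv'}(\omega)|^2\,d\omega=\sum_x\mu_{\bv,\bv'}(\{x\})^2 .$$
Since $|\hat\mu_{\bv,\bv'}|\geq|\hat\mu_{\bv,\bv'}|^2/M$, Fatou's lemma yields $\liminf_{\Omega\to\infty}\Omega^{-1}\int_\Omega^{2\Omega}\omega^2\Lambda(\omega)\,d\omega>0$. So there is a constant $\Omega_0$ such that every interval $[\Omega,2\Omega]$ with $\Omega\geq\Omega_0$ contains a point $\omega$ with $\Lambda(\omega)\gtrsim\Omega^{-2}$. Take $\Omega:=\max\{\Omega_0,7\sqrt{k\log(em)}\}$. Theorem~\ref{thm_lower} gives $\Rc_{n,m}(\rho)\gtrsim1/(k\log(em))$.

For the other term, fix one $\omega$ with $\Lambda(\omega)>0$ and define $h$ as in Section~\ref{proof_lower}. Use uniform margins and the copula densities $1\pm h/(4\sqrt n)$. Each of the two laws of the data has $\chi^2$ divergence at most $e^{1/16}-1$ from the uniform law, so their total variation distance is below $1/2$. The two values of $\rho$ differ by $\Lambda(\omega)/(8\sqrt n)$. By~(\ref{lecam}), $\Rc_{n,m}(\rho)\gtrsim n^{-1/2}$. \hfill$\Box$

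\subsection{Proof of Theorem~\ref{thm_upper}}
\label{proof_upper}

As in Section~\ref{sec_upper}, assume that $\psi$ is convex and $1$-Lipschitz in each variable, and that $k\geq4(p+2)L$. The unobserved average $\rho^0:=N^{-1}\sum_{j,i}\xi_{ji}\psi(\W_{ji})$ satisfies
\begin{equation}
\|\rho^0-\rho(C)\|_{L^2}\lesssim N^{-1/2}+\ell^{-1}\lesssim\eps.
\label{oracle}
\end{equation}

For a coordinate $a$, let $O^a_{j1}<\cdots<O^a_{j,\ell-1}$ be the order statistics of $(W_{jia})_i$, and set $O^a_{j0}:=0$ and $O^a_{j\ell}:=1$. The centered spacings form the array
$$D^a_{jr}:=\ell\,(O^a_{j,r+1}-O^a_{jr})-1.$$
By telescoping, $R_{jia}/\ell-W_{jia}=\ell^{-1}\sum_rD^a_{jr}\one(R_{jia}\leq r)$. The criterion in~(\ref{def_estimator}) is therefore equal to
$$\frac1N\sum_{j,i}\xi_{ji}\big\{\bs_{ji}\cdot\W_{ji}-\psi^*(\bs_{ji})\big\}+\sum_{a=1}^p\Big\{\langle D^a,S_a(s)\rangle-\eps\pen\big(S_a(s)\big)\Big\}.$$
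By~(\ref{fenchel}), the first sum is at most $\rho^0$, with equality at the true slopes $\bs^0_{ji}:=\nabla\psi(\W_{ji})$. Set
$$G_a:=\sup_S\big\{|\langle D^a,S\rangle|-\eps\pen(S)\big\}\geq0,$$
where the supremum is over all arrays. Bounding the criterion from above for every $s$, and from below at $s^0$, we obtain
\begin{equation}
|\tilde\rho-\rho^0|\leq\sum_{a=1}^p\Big\{G_a+2\eps\pen\big(S_a(s^0)\big)\Big\}.
\label{basic}
\end{equation}
The theorem follows from~(\ref{oracle}), (\ref{basic}) and the two lemmas below.

We now fix $a$ and omit it from $O$, $D$ and $G$. We may write $D_{jr}=\ell E_{jr}/\sum_{r'}E_{jr'}-1$, where the $E_{jr}$ are independent standard exponential variables. The row sums of $E$ have mean $\ell$ and are independent of $D$. Hence
\begin{equation}
D_{jr}=\Eb[E_{jr}-1\mid D].
\label{spacings}
\end{equation}

\begin{lemma}
$\big\|\pen\big(S_a(s^0)\big)\big\|_{L^2}\lesssim1$.
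\end{lemma}

\begin{proof}
Set $g(t):=\Eb[\xi\,\partial_a\psi(\W)\,\one(W_a\leq t)]$, where $\partial_a\psi$ is the $a$-th component of $\nabla\psi$. This function belongs to $\Gc$, and by $\Hc_0$ it is the same on every subset. Take $y:=O-\iota$ and $z:=S_a(s^0)-g(O)$. The penalty is at most $\|y\|_*^2+\|z\|_*^2$, and $y_{j0}=z_{j0}=0$.

Let $0\leq r<r'\leq\ell-1$ and $d:=r'-r$. We claim that
\begin{equation}
\|y_{jr'}-y_{jr}\|_{L^4}+\|z_{jr'}-z_{jr}\|_{L^4}\lesssim\sqrt d/\ell.
\label{increments}
\end{equation}
The variable $\ell(y_{jr'}-y_{jr})$ is a sum of $d$ entries of $D$. By~(\ref{spacings}) and Jensen's inequality, its fourth moment is at most that of a sum of $d$ centered exponential variables, namely $3d^2+6d$.

For $z$, set $b_i:=\xi_{ji}\partial_a\psi(\W_{ji})$ and $\mu:=\{g(O_{jr'})-g(O_{jr})\}/(O_{jr'}-O_{jr})$. These numbers lie in $[-1,1]$, and
$$z_{jr'}-z_{jr}=\frac1\ell\sum_{i:\,r<R_{jia}\leq r'}(b_i-\mu)-\mu\,(y_{jr'}-y_{jr}).$$
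Given $O_{jr}$ and $O_{jr'}$, the $d-1$ pairs $(\W_{ji},\xi_{ji})$ with ranks strictly between $r$ and $r'$ are, up to their order, an i.i.d.\ sample from the law of $(\W,\xi)$ given $O_{jr}<W_a<O_{jr'}$. Under this law, $b_i$ has mean $\mu$. The remaining term of the sum is bounded by $2$. The sum thus has $L^4$ norm $O(\sqrt d)$, which proves~(\ref{increments}).

By~(\ref{increments}), each entry of $y-P_{l-1}y$ has $L^4$ norm $O\big((2^l\ell)^{-1/2}\big)$, for $0\leq l\leq J$. For $l=0$, this uses $y_{j0}=0$. Minkowski's inequality then bounds the $L^2$ norm of $\|y-P_{l-1}y\|^2$ by $O\big((2^l\ell)^{-1}\big)$. Since $\|Q_ly\|\leq\|y-P_{l-1}y\|$, the $L^2$ norm of $\|y\|_*^2$ is $O(1+(J+1)/L)=O(1)$. The same argument applies to $z$.
\end{proof}

\begin{lemma}
$\|G\|_{L^2}\lesssim\eps$.
\end{lemma}

\begin{proof}
For $\tau\geq1$, define
$$B_\tau:=\{y:\|y\|_*\leq\tau\},\qquad \Sc_\tau:=\{g(\iota+y)+z:\ g\in\Gc,\ y,z\in B_\tau\}.$$
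The set $\Sc_\tau$ is bounded and symmetric, and it contains every $S$ with $\pen(S)<\tau^2$. Let $Z_\tau:=\sup_{S\in\Sc_\tau}\langle D,S\rangle$. We first show that
\begin{equation}
\Eb Z_\tau\lesssim\tau\eps.
\label{complexity}
\end{equation}
Let $E'$ be an independent copy of $E$, and $\eta:=E-E'$. By~(\ref{spacings}) and Jensen's inequality, $\Eb Z_\tau\leq\Eb\sup_{\Sc_\tau}\langle\eta,S\rangle$. We write $S=z+g(\iota)+\{g(\iota+y)-g(\iota)\}$ and bound the three contributions.

\medskip
For the first, note that $\Eb\|Q_l\eta\|^2=2\operatorname{rank}(Q_l)/N\leq2^{l+1}/\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Eb\sup_{z\in B_\tau}\langle\eta,z\rangle\leq\tau\sqrt{\frac L\ell}\,\Big(\sum_{l=0}^J2^{-l}\,\Eb\|Q_l\eta\|^2\Big)^{1/2}\lesssim\frac{\tau L}{\ell}.
\label{ellipsoid}
\end{equation}

For the second, write $\langle\eta,g(\iota)\rangle=\int_0^1g'(t)\langle\eta,\one(\iota>t)\rangle\,dt$. As $|g'|\leq1$, the expected supremum over $\Gc$ is at most $\sqrt{2/N}$.

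\medskip
For the third, set $V_g:=\sup_{y\in B_\tau}\langle\eta,g(\iota+y)-g(\iota)\rangle$. The entries of $\eta$ have the Laplace law, so we may represent them as $\eta_{jr}=(2E''_{jr})^{1/2}\zeta_{jr}$, with independent standard exponential $E''_{jr}$ and standard Gaussian $\zeta_{jr}$. Condition on $E''$. Since $g$ is $1$-Lipschitz, the increments of the Gaussian process defining $V_g$ have variances no larger than those of $y\mapsto\langle\eta,y\rangle$. The Sudakov--Fernique inequality gives, for each $g$,
$$\Eb[V_g\mid E'']\leq\Eb\Big[\sup_{y\in B_\tau}\langle\eta,y\rangle\,\Big|\,E''\Big].$$
Moreover, $\|y\|^2\leq\tau^2/\ell$ on $B_\tau$. So $V_g$ is a Lipschitz function of $\zeta$, for the usual Euclidean norm, with constant
$$\sigma:=\tau\Big(\frac{2\max_{j,r}E''_{jr}}{N\ell}\Big)^{1/2}.$$
By Gaussian concentration~\cite{BLM}, $V_g-\Eb[V_g\mid E'']$ is conditionally sub-Gaussian with variance factor $\sigma^2$.

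Set $\delta:=L/\ell\leq1$. Let $\Gc_0$ consist of the functions in $\Gc$ that have slope $\pm1$ on each of $\lceil1/\delta\rceil$ equal subintervals of $[0,1]$. It is a $2\delta$-net of $\Gc$ in the uniform norm, and $\log|\Gc_0|\lesssim\ell/L$. We use the maximal inequality for sub-Gaussian variables, together with $\Eb\max_{j,r} E''_{jr}\leq1+\log N\leq L$ and $\Eb|\eta_{jr}|=1$. This gives
$$\Eb\sup_{g\in\Gc}V_g\leq\Eb\sup_{y\in B_\tau}\langle\eta,y\rangle+\Eb[\sigma]\sqrt{2\log|\Gc_0|}+4\delta\lesssim\frac{\tau L}\ell+\frac{\tau}{\sqrt N},$$
by~(\ref{ellipsoid}). This proves~(\ref{complexity}).

\medskip
Borell's lemma~\cite[Theorem~2.4.6]{BGVV} states that any seminorm $Z$ of a log-concave random vector satisfies $\|Z\|_{L^r}\leq c\,r\,\Eb Z$ for $r\geq1$, with $c$ universal. The array $D$ is uniform on a product of simplices, hence log-concave, and $Z_\tau$ is a seminorm of $D$. So $\|Z_\tau\|_{L^6}\lesssim\tau\eps$.

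Split the arrays according to whether $\pen(S)<1$ or $\tau^2\leq\pen(S)<4\tau^2$, with $\tau\in\{1,2,4,\ldots\}$. Since $(x-b)_+\leq x^3/b^2$ for $x\geq0$ and $b>0$,
$$\|G\|_{L^2}\leq\|Z_1\|_{L^2}+\sum_\tau\big\|(Z_{2\tau}-\eps\tau^2)_+\big\|_{L^2}
\leq\|Z_1\|_{L^2}+\sum_\tau\frac{\|Z_{2\tau}\|_{L^6}^3}{\eps^2\tau^4}\lesssim\eps+\sum_\tau\frac\eps\tau\lesssim\eps.$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sums}}
\label{proof_sums}

For $|t|<1/4$, let $B$ take the values $0,1,2$ with probabilities $(\pi_0,\pi_1,\pi_2)=(1/4+t,\,1/2,\,1/4-t)$. Let $\zeta$ be uniform on $(0,1)$ and independent of $B$. Denote by $\Pb_t$ the law of $\X:=(B+\zeta,\,2-B+\zeta)$. Its margins are continuous, and its copula $C_t$ is the law of
$$U=\sum_{b<B}\pi_b+\pi_B\zeta,\qquad V=\sum_{b>B}\pi_b+\pi_B\zeta.$$
We have $U+V-1=\pi_B(2\zeta-1)$. The difference $U-V$ equals $t-3/4$, $2t$ or $t+3/4$, according as $B=0$, $1$ or $2$. Hence $\Eb|U+V-1|=3/16+t^2$ and $\Eb|U-V|=3/8-2t^2+|t|$, so that
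$$\gamma(C_t)=-\tfrac38+6t^2-2|t|,\qquad \phi(C_t)=-\tfrac18+6t^2-3|t|.$$

Set $d_0:=\min\{\lceil4\log(em)\rceil,\lceil2k\rceil\}\geq2$ and $\theta:=\{d_0/(64ek)\}^{1/2}<1/4$. Let $\Delta$ be the uniform distance on $[-\theta,\theta]$ from $t\mapsto\rho(C_t)$ to the polynomials of degree at most $d_0$. By Bernstein's theorem~\cite{bernstein}, the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $d$ is of order $1/d$. Thus
\begin{equation}
\Delta\gtrsim\theta/d_0\gtrsim\{k\log(em)\}^{-1/2}.
\label{approx}
\end{equation}

Next, $d\Pb_t/d\Pb_0=1+t\chi$, where $\chi$ equals $4$, $0$ or $-4$ according as $B=0$, $1$ or $2$. Under $\Pb_0$, it has mean zero and variance $8$. The likelihood ratio of the $j$-th sample is $\sum_{d=0}^{n_j}t^dH_{j,d}$, where $H_{j,d}$ is the elementary symmetric polynomial of degree $d$ in the $n_j$ values of $\chi$. For $d\geq1$, $\Eb_0H_{j,d}=0$ and $\Eb_0H_{j,d}^2=\binom{n_j}{d}8^d\leq(16ek/d)^d$. Therefore
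\begin{equation}
\sum_{d>d_0}\theta^d\,(\Eb_0H_{j,d}^2)^{1/2}\leq\frac1{16m}.
\label{tail}
\end{equation}
Indeed, the sum is empty if $d_0=\lceil2k\rceil$. Otherwise, it is at most $\sum_{d>d_0}2^{-d}=2^{-d_0}\leq1/(16m)$.

\medskip
(a) Let $T=\sum_jT_j$ have finite worst-case error $r$, and give every subset the law $\Pb_t$. By independence, each $T_j$ has standard deviation at most $r$ when $t=0$. We have
$$\Eb_tT=\sum_j\sum_dt^d\,\Eb_0[T_jH_{j,d}].$$
By~(\ref{tail}) and the Cauchy--Schwarz inequality, the terms with $d>d_0$ contribute at most $r$ in absolute value on $[-\theta,\theta]$. Also $|\Eb_tT-\rho(C_t)|\leq r$. Hence $\Delta\leq2r$, and~(\ref{approx}) gives the result.

\medskip
(b) By the Hahn--Banach and Riesz theorems, there are probability measures $\nu_\pm$ on $[-\theta,\theta]$, with the same moments up to order $d_0$, such that $\rho_\pm:=\int\rho(C_t)\,\nu_\pm(dt)$ differ by $2\Delta$. Draw $t_1,\ldots,t_m$ independently from $\nu_\pm$, and give the $j$-th subset the law $\Pb_{t_j}$. By~(\ref{tail}), the two mixtures are at total variation distance at most $1/(16m)$ on each subset, and so at most $1/16$ overall.

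Under each mixture, $\|\bar\rho-\rho_\pm\|_{L^2}\lesssim\theta/\sqrt m$. By~(\ref{lecam}), the worst-case error of any estimator of $\bar\rho$ is at least $\Delta/2-O(\theta/\sqrt m)$. Since $\theta\lesssim\Delta\log(em)$, this is at least $\Delta/4$ when $m$ exceeds a universal constant. For smaller $m$, the claim follows from the bound of order $n^{-1/2}$ in Theorem~\ref{thm_main}. \hfill$\Box$

\subsection{Proof of Remark~\ref{rem_smooth}}
\label{proof_smooth}

In Sections~\ref{proof_lower} and~\ref{proof_main}, mollify $\alpha$ on the torus. This preserves $|\alpha|\leq1/2$ and $\int\alpha=0$, and changes $\int\alpha\lambda_\omega$ as little as we wish. With $\alpha$ continuous, the copulas used there satisfy the required condition.

In Section~\ref{proof_sums}, add independent $\mathcal N(0,\sigma^2)$ noise to both coordinates of $\X$. The new law has a smooth positive density and jointly continuous conditional cdfs, so its copula satisfies the condition. Its likelihood ratio is $1+t\chi_\sigma$, where $\chi_\sigma$ is a conditional expectation of $\chi$. Hence~(\ref{tail}) still holds. The original marginal cdfs are $1$-Lipschitz, so $\rho(C_t)$ changes by $O(\sigma)$, uniformly in $t$. It remains to let $\sigma\to0$, with $n$ and $m$ fixed. \hfill$\Box$

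\end{document}
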